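\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}

\title{A Sharp Dimension Threshold for Submodular Maximization with Small Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

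\begin{abstract}
A decision-maker must choose $n$ elements to maximize a monotone submodular function, but can evaluate it only on sets of size at most $k$. In general, no algorithm guarantees more than $k/n$ of the optimum. We show that the access needed is governed by the VC dimension $d$ of the function's Venn diagram. For coverage functions there is a sharp threshold. If $k\geq d+1$, the full value oracle can be simulated exactly, in polynomial time for fixed $d$. This restores the ratio $1-1/e$ with no curvature assumption, and the method tolerates inverse-polynomial noise. If $k\leq d$, every algorithm loses a factor polynomial in $n$. In particular, sets of size four suffice for disk sensors and for planar facility location, even when the geometry and the demand are unknown. For arbitrary submodular functions, $k=2d+1$ suffices. We also determine the optimal ratio under pairwise information for coverage functions in which any $m$ elements form $O(m^d)$ Venn regions. It is $\Theta(n^{-(d-1)/(d+1)})$, and a greedy algorithm based on least-squares residuals attains it.
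\end{abstract}

\section{Introduction}

Many planning problems ask for $n$ sensors, stations or stores that together serve as much demand as possible. The objective is typically monotone and submodular, so the greedy algorithm obtains $1-1/e$ of the optimum~\cite{NWF}. To do so it evaluates sets of up to $n$ elements, which may be far larger than the sets one can model or measure. Downie, Gharesifard and Smith~\cite{DGS} asked what can be achieved with \emph{$k$-wise information}, meaning the values of sets of size at most $k$. They proved that no algorithm guarantees more than $k/n$, and gave algorithms whose guarantees depend on curvature.

This leaves their motivating examples unexplained. Consider sensors with disk footprints placed over some distribution of demand. The decision-maker sees neither the disks nor the demand, only the demand covered by small groups of sensors. One expects these values to be informative. Yet the curvatures of~\cite{DGS} can equal $1$ for disks. Nor is it enough that the objective is a coverage function, since estimating a union of $n$ arbitrary sets to a constant factor takes intersections of order $\Omega(\sqrt n)$~\cite{LN}.

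What is special about disks is that four of them never form a complete Venn diagram. We show that this kind of property decides how much access to the objective is needed.

\textit{Statement of Contributions:}
We associate with each set function a family of Venn regions, and call its VC dimension the \emph{dimension} of the function. There are three main results.

First, for coverage functions of dimension at most $d$, the threshold for a constant approximation ratio is exactly $k=d+1$. For $k\leq d$, no randomized algorithm has ratio better than $O_k(n^{-(d+1-k)/(2d)})$, even with unlimited time and queries (Theorem~\ref{thm:hard}). For $k=d+1$, every value of the function can be computed exactly, and the ratio $1-1/e$ is achieved with a number of queries linear in the size of the ground set (Corollary~\ref{cor:threshold}).

Second, we find the optimal ratio for pairwise information, the main setting of~\cite{DGS}. For coverage functions in which any $m$ elements form $O(m^d)$ regions, it is $\Theta(n^{-(d-1)/(d+1)})$ (Theorems~\ref{thm:pair} and~\ref{thm:pairhard}). For disks the algorithm guarantees $\Omega(n^{-1/3})$, compared with the barrier $2/n$ for general submodular functions.

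Third, the positive side of the threshold is robust. It holds with an additive error for noisy values and for every coverage function, and the error bound can be computed from the $k$-wise information (Theorem~\ref{thm:robust}). Exact evaluation extends to all submodular functions of dimension $d$ when $k=2d+1$ (Theorem~\ref{thm:signed}).

\textit{Related Work:}
The model is from~\cite{DGS}, where the pairwise lower estimates rely on the supermodularity of conditioning of Corah and Michael~\cite{CM}. Maximum coverage in bounded VC dimension has been studied for explicitly given set systems~\cite{BKL,BCM}. Chakrabarty and Huang~\cite{CH} recover a coverage function with few regions from queries of unrestricted size. We adapt their element-by-element search.

Approximate inclusion--exclusion for arbitrary sets was developed in~\cite{LN,KLS}. Exact formulas of small depth are known for disks and balls~\cite{Kratky,NW92}, and formulas of quasi-polynomial size are known for general set systems~\cite{GMPST}. These formulas are built from the geometry or the Venn diagram, which our algorithms are not given. For coverage functions, our dimension is essentially the independence number of~\cite{NW96}.

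It is known that moments of order at most $d$ determine a measure on a given family of VC dimension $d$~\cite{FP,Smolensky}. Yang, Hanneke and Carbonell~\cite{YHC,YHC2} use this fact, with quantitative versions, to learn priors over a known concept class. Lemma~\ref{lem:stable} is a worst-case statement of the same kind, which we derive from the one-inclusion bound of~\cite{HLW}. In our setting the family is unknown and must also be found from small queries.

The first stage of our pairwise algorithm is pivoted Cholesky factorization~\cite{HPS}. Bounding greedy residuals through a determinant is an idea from reduced basis methods~\cite{DPW}. We combine it with Haussler's packing lemma~\cite{Haussler}.

\section{Problem Definition and Inapproximability}

Let $X$ be a finite set, let $1\leq n\leq|X|$, and let $f:2^X\to\R_{\geq0}$ be monotone and submodular with $f(\emptyset)=0$. Write $f(x|S)=f(S\cup\{x\})-f(S)$. We consider
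\begin{equation}
\max_{S\subseteq X,\ |S|\leq n} f(S),\label{eq:problem}
\end{equation}
and denote an optimal solution by $S^*$.

\begin{definition}[$k$-wise Algorithms]
The class $\Pi_k$ consists of the algorithms, possibly randomized, that evaluate $f$ only on sets of size at most $k$. An algorithm has \emph{ratio} $\gamma$ on a class of functions if its output satisfies $\E f(S)\geq\gamma f(S^*)$ for every $f$ in the class.
\end{definition}

By M\"obius inversion, there are unique real \emph{weights} $w(T)$, for $\emptyset\neq T\subseteq X$, such that
\[
f(S)=\sum_{T:\,T\cap S\neq\emptyset}w(T)\qquad\text{for all }S\subseteq X.
\]
We call $f$ a \emph{coverage function} if $w\geq0$. In that case $w(T)$ is the demand that is covered by exactly the elements of $T$.

The restriction of $f$ to $K\subseteq X$ has the weights
\begin{align}
w_K(B)&=\sum_{T:\,T\cap K=B}w(T)\nonumber\\
&=\sum_{A\subseteq B}(-1)^{|A|+1}f\big(A\cup(K\setminus B)\big)\label{eq:local}
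\end{align}
for $\emptyset\neq B\subseteq K$. The \emph{overlap} of a nonempty set $B$ is
\[
I(B)=w_B(B)=\sum_{T\supseteq B}w(T).
\]
By inclusion--exclusion, knowing $f$ on sets of size at most $k$ is equivalent to knowing $I$ on those sets.

The \emph{traces} of a set family on $Y$ are the intersections of its members with $Y$. The family \emph{shatters} $Y$ if every subset of $Y$ is a trace. Its \emph{VC dimension} is the largest size of a shattered set.

\begin{definition}[Dimension and Growth]
The \emph{Venn family} of $f$ is $\cV(f)=\{\emptyset\}\cup\{T:w(T)\neq0\}$. The \emph{dimension} of $f$ is the VC dimension of $\cV(f)$. We say that $f$ has \emph{growth} $(\kappa,d)$ if $\cV(f)$ has at most $(\kappa m)^d$ traces on every set of $m\geq1$ elements.
\end{definition}

By the Sauer--Shelah lemma~\cite{Matousek}, a family of VC dimension at most $d$ has at most $(m+1)^d$ traces on $m$ elements. Hence dimension at most $d$ implies growth $(2,d)$. Throughout, $d$ is a positive integer.

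\begin{exmp}\label{ex:main}
\emph{(a) Disk sensors.} Let $f(S)$ be the measure of a union of disks, for any finite measure on the plane. Any $m$ disks produce at most $m^2-m+2$ membership patterns, which is $14$ for $m=4$. So $f$ has dimension at most $3$ and growth $(2,2)$.

\emph{(b) Facility location.} Let $X\subseteq\R^D$ and
\[
f(S)=\sum_e\max_{x\in S}\phi_e(\|x-z_e\|),
\]
where customer $e$ has a location $z_e$ and a nonincreasing utility $\phi_e\geq0$. Integrating over the level sets of each $\phi_e$ shows that $f$ is a coverage function whose Venn family consists of traces of balls. So its dimension is at most $D+1$.

\emph{(c) Double coverage.} In (a), count each point up to twice. We have
\begin{align*}
\min\{|S\cap T|,2\}={}&\sum_{x\in T}\one[S\cap(T\setminus\{x\})\neq\emptyset]\\
&-(|T|-2)\,\one[S\cap T\neq\emptyset].
\end{align*}
The resulting function is submodular but may have negative weights. Its Venn family has at most $92\cdot11<2^{10}$ traces on ten elements, so its dimension is at most $9$.
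\end{exmp}

Both of our negative results hide a block of elements that cover private demand.

\begin{lemma}[Hidden Block]\label{lem:block}
Let $X$ be partitioned into blocks $X_1,\dots,X_L$ of size at least $n$. Let $f_1,\dots,f_L$ be coverage functions that agree on all sets of size at most $k$. Suppose that the weights of $f_i$ consist of a weight $\sigma>0$ on each singleton of $X_i$, plus nonnegative weights of total at most $\Lambda$. Then no algorithm in $\Pi_k$ has ratio greater than $\Lambda/(\sigma n)+1/L$ on $\{f_1,\dots,f_L\}$.
\end{lemma}
\begin{proof}
The output $S$ has the same distribution for all $f_i$. Thus $\E|S\cap X_i|\leq n/L$ for some $i$. For this $i$ we have $\E f_i(S)\leq\Lambda+\sigma n/L$, while the optimum is at least $\sigma n$.
\end{proof}

\begin{theorem}[Below the Threshold]\label{thm:hard}
Let $1\leq k\leq d$. On coverage functions of dimension at most $d$, no algorithm in $\Pi_k$ has ratio greater than
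\[
11\cdot2^{k/2}\,n^{-(d+1-k)/(2d)}.
\]
\end{theorem}
\begin{proof}
Choose a prime $q$ with $n^{1/d}\leq q\leq2n^{1/d}$. Let $Z$ be the set of one-dimensional subspaces of $\F_q^{d+1}$, so that $|Z|\geq n$. We identify a subspace with the set of points of $Z$ that it contains. The plan is to imitate all the singletons of $Z$ by a signed combination of subspaces of small total weight.

Write $P_j(x,y)=\prod_{i=0}^{j-1}(x-q^iy)$, and let $U_j$ be a uniformly random subspace of codimension $j$. We may view $U_j$ as the common kernel of $j$ random linearly independent functionals. So if $B\subseteq Z$ spans a subspace of dimension $r$, then
\begin{equation}
\Pr[B\subseteq U_j]=\frac{P_j(q^{d+1-r},1)}{P_j(q^{d+1},1)}.\label{eq:flat}
\end{equation}
Put $s=k-1$ and $a=q^{d+1-k}>1$. The $q$-binomial theorem, in the form given in~\cite{GR}, states that
\begin{equation}
P_s(z,a)=\sum_{j=0}^s\binom{s}{j}_{\!q}P_j(z,1)\,P_{s-j}(1,a),\label{eq:qbinom}
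\end{equation}
where $\binom sj_q$ is the Gaussian binomial coefficient. Define
\[
b_j=\binom sj_{\!q}\frac{P_j(q^{d+1},1)\,P_{s-j}(1,a)}{P_s(q^d,a)},\qquad0\leq j\leq s.
\]
The left side of~\eqref{eq:qbinom} vanishes at $z=q^{d+1-r}$ for $2\leq r\leq k$. Also, $r=1$ exactly when $|B|=1$. Hence~\eqref{eq:flat} and~\eqref{eq:qbinom} give
\begin{equation}
\sum_{j=0}^sb_j\Pr[B\subseteq U_j]=\one[|B|=1],\quad1\leq|B|\leq k.\label{eq:design}
\end{equation}

The sign of $b_j$ is $(-1)^{s-j}$. To bound its size, let $t=s-j$. Since $\prod_{i\geq1}(1-q^{-i})\geq1/4$, we have $P_s(q^d,a)\geq q^{ds}/4$ and $\binom sj_q\leq4q^{jt}$. Moreover, $P_j(q^{d+1},1)\leq q^{(d+1)j}$ and $|P_t(1,a)|\leq a^tq^{t(t-1)/2}$. Multiplying these bounds gives $|b_j|\leq16q^{s-t(t+3)/2}$. Therefore
\[
\sum_j|b_j|\leq\Gamma:=24q^{k-1}.
\]

We define two coverage functions on $Z$. For each $j$ with $b_j>0$, the function $f^{\mathrm{lo}}$ spreads weight $b_j$ uniformly over the subspaces of codimension $j$. The function $f^{\mathrm{hi}}$ does the same with weight $|b_j|$ for each $j$ with $b_j<0$, and also has weight $1$ on every singleton. By~\eqref{eq:design}, the two functions have equal overlaps of order at most $k$.

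Both have dimension at most $d$. Indeed, their Venn families consist of subspaces. Suppose one of them shatters a set $K$ of $d+1$ points. For each $x\in K$, some member contains $K\setminus\{x\}$ but not $x$, so $K$ is a basis. The traces $K$ and $K\setminus\{x\}$ then require both the whole space and a hyperplane. For $k=1$, the only nonempty member of $\cV(f^{\mathrm{lo}})$ is $Z$, and $Z\notin\cV(f^{\mathrm{hi}})$. For $k\geq2$, singletons are not hyperplanes, and $b_0$ and $b_1$ have opposite signs. In neither case does one family contain both.

Finally, let $X$ consist of $L$ disjoint copies of $Z$. Let $f_i$ be the sum of $f^{\mathrm{hi}}$ on copy $i$ and $f^{\mathrm{lo}}$ on each other copy. A shattered set lies within one copy, so $f_i$ has dimension at most $d$. Lemma~\ref{lem:block} bounds the ratio by $L\Gamma/n+1/L$. Taking $L=\lceil\sqrt{n/\Gamma}\,\rceil$ gives the bound $3\sqrt{\Gamma/n}$ if $\Gamma\leq n$, and this bound is trivial otherwise. The result follows from $\Gamma\leq12\cdot2^kn^{(k-1)/d}$.
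\end{proof}

\section{An Optimal Pairwise Algorithm}

In this section $f$ is a coverage function with growth $(\kappa,d)$, where $d\geq2$.

\subsection{Residual Algorithm}

For $x\in X$ and $Y\subseteq X$, define the \emph{residual}
\[
r(x|Y)=\min_{c\in\R^Y}\sum_Tw(T)\Big(\one[x\in T]-\sum_{y\in Y\cap T}c_y\Big)^2.
\]
This is the squared distance in $L^2(w)$ from the footprint of $x$ to the span of the footprints of $Y$. It depends only on the Gram matrix
\[
G_{xy}=\sum_{T\ni x,y}w(T)=f(\{x\})+f(\{y\})-f(\{x,y\}),
\]
so pairwise information determines it. A set $T$ that contains $x$ and misses $Y$ contributes $w(T)$ for every choice of $c$. Hence
\begin{equation}
f(x|Y)\leq r(x|Y).\label{eq:resid}
\end{equation}

Let $R=\lceil n^{2d/(d+1)}\rceil$. The \emph{residual algorithm} starts from $Y_0=\emptyset$ and performs $\min\{R,|X|\}$ steps of
\begin{align*}
y_i&\in\argmax_{x\in X\setminus Y_{i-1}}r(x|Y_{i-1}),\\
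Y_i&=Y_{i-1}\cup\{y_i\}.
\end{align*}
It then returns a uniformly random $n$-element subset $S$ of the final list $Y$.

\subsection{Approximation Performance}

We use the packing lemma in the following form; see~\cite{Haussler} and~\cite[Lemma~5.14]{Matousek}.

\begin{lemma}[Packing]\label{lem:pack}
There is a constant $C=C(\kappa,d)\geq1$ with the following property. Suppose a family on $R$ points has at most $(\kappa m)^d$ traces on every set of $m\geq1$ points, and let $0<\delta\leq R$. Then any subfamily whose members pairwise differ in more than $\delta$ points has at most $(CR/\delta)^d$ members.
\end{lemma}

\begin{theorem}\label{thm:pair}
On coverage functions with growth $(\kappa,d)$, the residual algorithm has ratio $\Omega_{\kappa,d}\big(n^{-(d-1)/(d+1)}\big)$.
\end{theorem}
\begin{proof}
Let $V=\E f(S)$. A set that meets $Y$ meets $S$ with probability at least $n/R$, so
\begin{equation}
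f(Y)\leq(R/n)V.\label{eq:sample1}
\end{equation}
If $|X|\leq R$, then $Y=X$ and this proves the theorem. Assume from now on that $|Y|=R<|X|$.

Call $T$ \emph{large} if $|T\cap Y|\geq R/n$ and \emph{small} otherwise. Set
\[
M=\sum_{T\text{ large}}w(T),\qquad\tau=\sum_{T\text{ small}}w(T)\,|T\cap Y|.
\]
If $|T\cap Y|=t$, then $S$ meets $T$ with probability at least $1-(1-t/R)^n\geq\frac12\min\{1,nt/R\}$. Therefore
\begin{equation}
M+n\tau/R\leq2V.\label{eq:sample2}
\end{equation}

Let $\rho=r(y_R|Y_{R-1})$. Residuals cannot increase as the list grows. The greedy choice thus gives $r(x|Y)\leq\rho$ for all $x$, and $r(y_i|Y_{i-1})\geq\rho$ for all $i$. By monotonicity, submodularity and~\eqref{eq:resid},
\begin{equation}
f(S^*)\leq f(Y)+n\rho.\label{eq:opt}
\end{equation}
Let $G_Y$ be the submatrix of $G$ indexed by $Y$, with eigenvalues $\lambda_1\geq\dots\geq\lambda_R\geq0$. Gram--Schmidt orthogonalization gives
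\begin{equation}
\prod_{i=1}^R\lambda_i=\det G_Y=\prod_{i=1}^Rr(y_i|Y_{i-1})\geq\rho^R.\label{eq:det}
\end{equation}

We now bound the eigenvalues from above. We have $G_Y=\sum_Tw(T)v_Tv_T^\top$, where $v_T\in\{0,1\}^Y$ is the indicator vector of $T\cap Y$. Fix $j\geq1$ and put $\delta=CRj^{-1/d}$. There are at most $j$ traces of $\cV(f)$ on $Y$ such that every trace differs from one of them in at most $\delta$ points. For $\delta\leq R$, take a maximal subfamily as in Lemma~\ref{lem:pack}. For $\delta>R$, any one trace will do.

Let $Q$ be the projection onto the orthogonal complement of the indicator vectors of these traces. Then $\|Qv_T\|^2\leq\min\{\delta,|T\cap Y|\}$ for all $T\in\cV(f)$. Since the kernel of $Q$ has dimension at most $j$,
\[
\sum_{i>j}\lambda_i\leq\tr(QG_Y)\leq CMRj^{-1/d}+\tau.
\]
For $i\geq2$, take $j=\lfloor i/2\rfloor\geq i/3$. The left side is then at least $i\lambda_i/2$, and so
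\[
\lambda_i\leq6C\,(R/i)^2\big(MR^{-1/d}+\tau/R\big).
\]
This also holds for $i=1$, because $\lambda_1\leq\tr G_Y\leq MR+\tau$. Substituting in~\eqref{eq:det} and using $R^R/R!\leq e^R$, we obtain
\[
\rho\leq6e^2C\big(MR^{-1/d}+\tau/R\big).
\]
Together with~\eqref{eq:sample1}, \eqref{eq:sample2} and~\eqref{eq:opt}, this yields
\[
f(S^*)\leq\Big(\frac Rn+12e^2C\big(nR^{-1/d}+1\big)\Big)V.
\]
Both $R/n$ and $nR^{-1/d}$ are $O(n^{(d-1)/(d+1)})$.
\end{proof}

\subsection{Tightness of the Bound}

\begin{theorem}\label{thm:pairhard}
Let $d\geq2$ and $\kappa\geq8$, and let $n$ be sufficiently large in terms of $d$. On coverage functions with growth $(\kappa,d)$, no algorithm in $\Pi_2$ has ratio greater than $13\,n^{-(d-1)/(d+1)}$.
\end{theorem}
\begin{proof}
Choose a prime $q\geq3$ with $n^{2/(d+1)}\leq q\leq2n^{2/(d+1)}$. Put $p=1/q$ and $L=\lfloor n/q\rfloor\geq n/(2q)$. Then $Ln\leq q^d$ and $L\leq q^{d-1}$. Let $X$ be any set of $Ln$ points of $\F_q^d$, divided into blocks $X_1,\dots,X_L$ of size $n$. Give the blocks distinct labels $z_1,\dots,z_L\in\F_q^{d-1}$.

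Let $h:\F_q^d\to\F_q$ and $h':\F_q^{d-1}\to\F_q$ be uniformly random affine functions. Each takes uniform and pairwise independent values at distinct points. The weights of $f_i$ are the sum of the following parts, where any weight on $\emptyset$ is discarded.
\begin{enumerate}
\item Weight $p-p^2$ on each singleton of $X_i$.
\item The probability distribution of the random set $\{x\in X\setminus X_i:h(x)=0\}$.
\item For each $s\in\{1,2\}$, the probability distribution of a random union of blocks. A block $X_j$ with $j\neq i$ is included if $h'(z_j)\in\{0,\dots,s-1\}$. The block $X_i$ is included independently with probability $\alpha_s$, where $\alpha_1=2p^2$ and $\alpha_2=3p-p^2$.
\end{enumerate}
The third part masks the first. The entries $G_{xy}$ are as follows.
\begin{center}\small
\begin{tabular}{l|c|c}
 & $x,y\notin X_i$ & $x\in X_i$\\\hline
$x=y$ & $p+3p$ & $p-p^2+\alpha_1+\alpha_2$\\
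$x\neq y$, same block & $p^2+3p$ & $\alpha_1+\alpha_2$\\
different blocks & $p^2+5p^2$ & $p\alpha_1+2p\alpha_2$
\end{tabular}
\end{center}
In each row the two entries are equal. So all the $f_i$ have the same pairwise information.

Next we count traces on $m$ elements. The trace of an affine hyperplane in $\F_q^d$ is determined by at most $d$ of its points, namely an affine basis of the trace. Part 2 therefore gives at most $(m+1)^d+1$ traces, where the extra one comes from $h=0$. A trace in part 3 is determined by $s$, by whether $X_i$ is included, and by which of at most $2m$ points $(z_j,0),(z_j,1)$ lie on the graph of $h'$. This graph is a hyperplane in $\F_q^d$, so part 3 gives at most $4(2m+1)^d$ traces. Part 1 and $\emptyset$ give at most $m+1$. The total is at most $6(3m)^d\leq(8m)^d$.

Parts 2 and 3 have total weight at most $3$. By Lemma~\ref{lem:block}, the ratio is at most
\[
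\frac{3}{(p-p^2)n}+\frac1L\leq\frac{9q}{2n}+\frac{2q}{n}\leq13\,n^{-(d-1)/(d+1)}.\qedhere
\]
\end{proof}

\section{Algorithms Utilizing Empty Venn Regions}

We now take $k=d+1$. If $f$ has dimension at most $d$, the Venn diagram of any $k$ elements has an empty region, and~\eqref{eq:local} lets us look for it. We use these regions to construct a short inclusion--exclusion formula for $f(Y)$, for any set $Y$.

\subsection{Formulas of Small Depth and Weight}

For $g:2^Y\to\R$, write $\|g\|=\sum_T|g(T)|$ and $\hat g(B)=\sum_{T\supseteq B}g(T)$. Let
\[
W_d(m)=9^d\,4^{d^2}m^{2d}.
\]

\begin{lemma}[Stability]\label{lem:stable}
Let $|Y|=m\geq1$. If the support of $g:2^Y\to\R$ has VC dimension at most $d$, then
\[
\|g\|\leq W_d(m)\max_{|B|\leq d}|\hat g(B)|.
\]
\end{lemma}
We prove this in the Appendix. Its dual form is the following.

\begin{corollary}\label{cor:formula}
Let $\cH\subseteq2^Y$ contain $\emptyset$ and have VC dimension at most $d$. There are coefficients $c_B$, indexed by $B\subseteq Y$ with $1\leq|B|\leq d$, such that $\sum_B|c_B|\leq W_d(m)$ and
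\begin{equation}
\sum_{B\subseteq T}c_B=1\qquad\text{for all nonempty }T\in\cH.\label{eq:formula}
\end{equation}
\end{corollary}
\begin{proof}
Consider the space of vectors $(\hat g(B))_{|B|\leq d}$ with $g$ supported in $\cH$, under the maximum norm. By Lemma~\ref{lem:stable}, the map that sends this vector to $\sum_{T\neq\emptyset}g(T)$ is a well-defined linear functional of norm at most $W_d(m)$. By the Hahn--Banach theorem, it can be written as $\sum_{|B|\leq d}c_B\hat g(B)$ with $\sum|c_B|\leq W_d(m)$. Taking $g$ to be a unit mass at $\emptyset$ gives $c_\emptyset=0$. Taking a unit mass at any other $T\in\cH$ gives~\eqref{eq:formula}.
\end{proof}

\subsection{Venn Greedy Algorithm}

We allow noise. On sets of size at most $k$, the algorithm sees values $\tilde f$ with $|\tilde f-f|\leq\eta$. Let $\tilde w_K$ and $\tilde I$ be obtained by using $\tilde f$ in~\eqref{eq:local}. Algorithm~\ref{algo:estimate} estimates $f(Y)$ from these numbers.

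\begin{algorithm}
\KwIn{a nonempty set $Y\subseteq X$}
\KwResult{an estimate $F(Y)$ of $f(Y)$}
\For{$K\subseteq Y$ with $|K|=k$}{
$B_K\leftarrow$ a nonempty $B\subseteq K$ minimizing $\tilde w_K(B)$\;
}
$\cH\leftarrow\{T\subseteq Y:T\cap K\neq B_K\text{ for all such }K\}$\;
$c\leftarrow$ a solution of~\eqref{eq:formula} minimizing $\sum_B|c_B|$\;
$F(Y)\leftarrow\sum_Bc_B\tilde I(B)$\;
\caption{Evaluation from $k$-wise Information}
\label{algo:estimate}
\end{algorithm}

By construction, $\cH$ contains $\emptyset$ and shatters no $k$-element set. So Corollary~\ref{cor:formula} applies to it for any input data. The \emph{Venn greedy algorithm} starts from $S_0=\emptyset$ and performs $n$ steps of
\begin{align*}
x_i&\in\argmax_{x\in X\setminus S_{i-1}}F(S_{i-1}\cup\{x\}),\\
S_i&=S_{i-1}\cup\{x_i\}.
\end{align*}

Its performance depends on how close to empty the chosen regions are.

\begin{definition}[$k$-Venn Defect]
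The \emph{$k$-Venn defect} of a coverage function is
\[
\theta_k=\max_{|K|=k}\ \min_{\emptyset\neq B\subseteq K}w_K(B),
\]
with $\theta_k=0$ if $|X|<k$.
\end{definition}

We have $\theta_{d+1}=0$ exactly when the dimension is at most $d$. The defect can be computed to within $2^k\eta$ from the observed values. The decision-maker can therefore check the following guarantee without assuming anything about the dimension.

\begin{theorem}\label{thm:robust}
Let $f$ be any coverage function and let $k=d+1$. There is a constant $C_d$, depending only on $d$, such that
\begin{equation}
|F(Y)-f(Y)|\leq C_d\,|Y|^{3d+1}(\theta_k+\eta)\label{eq:error}
\end{equation}
for every nonempty $Y\subseteq X$. The Venn greedy algorithm satisfies
\[
f(S_n)\geq\Big(1-\frac1e\Big)f(S^*)-2C_d\,n^{3d+2}(\theta_k+\eta).
\]
\end{theorem}
\begin{proof}
Let $m=|Y|$ and $W=W_d(m)$. Each $\tilde w_K(B)$ is within $2^k\eta$ of $w_K(B)$, so $w_K(B_K)\leq\theta_k+2^{k+1}\eta$. Every $T\subseteq Y$ outside $\cH$ has $T\cap K=B_K$ for some $K$. As the weights are nonnegative,
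\[
\sum_{T\notin\cH}w_Y(T)\leq\sum_Kw_K(B_K)\leq m^k(\theta_k+2^{k+1}\eta).
\]
Let $P(T)=\sum_{B\subseteq T}c_B$. By Corollary~\ref{cor:formula}, $|P(T)|\leq W$ for all $T$, and $P(T)=1$ for nonempty $T\in\cH$. Hence
\[
\sum_Bc_BI(B)-f(Y)=\sum_{T\notin\cH}w_Y(T)\big(P(T)-1\big).
\]
Replacing $I$ by $\tilde I$ changes the left side by at most $2^dW\eta$. Thus
\[
|F(Y)-f(Y)|\leq(W+1)m^k(\theta_k+2^{k+1}\eta)+2^dW\eta,
\]
which proves~\eqref{eq:error}.

Let $E=C_dn^{3d+1}(\theta_k+\eta)$ and $\Delta_i=f(S^*)-f(S_i)$. By monotonicity and submodularity, some element has marginal return at least $\Delta_{i-1}/n$ at step $i$. The chosen element is within $2E$ of the best one. So $\Delta_i\leq(1-1/n)\Delta_{i-1}+2E$, and therefore $\Delta_n\leq f(S^*)/e+2nE$.
\end{proof}

The error does not depend on $|X|$. Setting $\theta_k=\eta=0$ and recalling Theorem~\ref{thm:hard} gives the threshold.

\begin{corollary}[Sharp Threshold]\label{cor:threshold}
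Fix $d$ and $k$, and consider Problem~\eqref{eq:problem} on coverage functions of dimension at most $d$.
\begin{enumerate}
\item If $k\geq d+1$, every value of $f$ can be computed exactly from $k$-wise information. The ratio $1-1/e$ is achievable in polynomial time, and the ratio $1$ with unlimited time.
\item If $k\leq d$, every algorithm in $\Pi_k$ has ratio $O(n^{-1/(2d)})$.
\end{enumerate}
\end{corollary}

The running time is verified in Section~\ref{sec:time}. Since the simulation is exact, any value-oracle algorithm can be run on top of it, including algorithms for matroid and knapsack constraints. By Example~\ref{ex:main}, $k=4$ suffices for disk sensors and $k=D+2$ suffices for facility location in $\R^D$.

\begin{corollary}[Dichotomy]
Fix a collection of possible footprints. Consider the coverage functions formed by finitely many of them under arbitrary finite demand measures. Some fixed $k$ allows a positive ratio independent of $n$ if and only if, for some $m$, no $m$ footprints realize all $2^m-1$ nonempty membership patterns.
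\end{corollary}
\begin{proof}
If such an $m$ exists, the dimension is less than $m$, and Corollary~\ref{cor:threshold} applies. Otherwise every coverage function occurs: take $|X|$ footprints that realize all nonempty patterns, and place a point mass $w(T)$ at a point with pattern $T$. Theorem~\ref{thm:hard} with $d=k$ then applies for every $k$.
\end{proof}

\begin{remark}[Triples of Disks]
For disks, exact evaluation needs $k=4$. Four disks of radius $2$ centered at $(\pm1,\pm1)$ realize all eight patterns of odd size. Four disks of radius $2$ centered at $0$ and at the cube roots of unity realize all seven nonempty patterns of even size. Put unit demand on these patterns. In both systems $I(B)=2^{3-|B|}$ for $1\leq|B|\leq3$, but the unions have values $8$ and $7$.
\end{remark}

\subsection{Extension to General Submodular Functions}

Monotonicity and submodularity say that $w_K(B)\geq0$ when $|B|=1$ and $|B|=2$, respectively. Supermodularity of conditioning~\cite{CM,DGS} gives the same inequality when $|B|=3$. Exact evaluation needs such inequalities only up to order $k+1$.

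\begin{proposition}
Let $f$ have dimension at most $d$, and let $k=d+1$ and $\eta=0$. Suppose $w_K(B)\geq0$ whenever $B\subseteq K\subseteq X$ and $1\leq|B|\leq k+1$. Then Algorithm~\ref{algo:estimate} returns $f(Y)$.
\end{proposition}
\begin{proof}
No $k$-element set $K$ is shattered, so the minimizer $B=B_K$ has $w_K(B)=0$. For $K'\supseteq K$ and $z\notin K'$,
\[
w_{K'}(B)=w_{K'\cup\{z\}}(B)+w_{K'\cup\{z\}}(B\cup\{z\}),
\]
and both terms on the right are nonnegative. By induction, $w_{K'}(B)=0$ for all $K'\supseteq K$. This says that $\sum_{U\subseteq X\setminus K'}w(B\cup U)=0$ for all such $K'$. By M\"obius inversion, $w(T)=0$ whenever $T\cap K=B$. Hence $w_Y$ is supported in $\cH$, and~\eqref{eq:formula} gives $F(Y)=f(Y)$.
\end{proof}

Without sign conditions, a region may look empty because weights cancel. Somewhat larger queries overcome this.

\begin{theorem}\label{thm:signed}
Let $f$ be any normalized set function of dimension at most $d$. For every $Y\subseteq X$, the value $f(Y)$ can be computed from exact $(2d+1)$-wise information with $(|Y|+1)^{O(d)}$ arithmetic operations. In particular, for fixed $d$, a polynomial-time algorithm in $\Pi_{2d+1}$ has ratio $1-1/e$ on all monotone submodular functions of dimension at most $d$.
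\end{theorem}
The proof is given in the Appendix.

\section{Time Complexity}\label{sec:time}

We count arithmetic operations on function values at unit cost. The residual algorithm performs at most $R\leq n^2$ steps of Cholesky factorization, each of which reads one column of $G$. It uses $O(|X|R)$ queries and $O(|X|R^2)$ operations.

In Algorithm~\ref{algo:estimate}, let $m=|Y|$. We list $\cH$ by adding the elements of $Y$ one at a time. At each stage we extend every current set in both possible ways, and discard those that violate a condition on the elements seen so far. The surviving family has VC dimension at most $d$, so it has at most $(m+1)^d$ members. The coefficients $c$ come from a linear program of size $(m+1)^{O(d)}$ with entries in $\{0,\pm1\}$.

The Venn greedy algorithm therefore runs in time $|X|(n+1)^{O(d)}$. Each queried set consists of at most $d$ elements of $S_n$ and at most one further element, so there are $O(|X|(n+1)^d)$ distinct queries. Like the classical greedy algorithm, both of our algorithms are linear in $|X|$.

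\section{Conclusions and Future Work}

For coverage functions of dimension $d$, queries of size $d+1$ are as informative as the full value oracle, while queries of size $d$ lose a polynomial factor. Under pairwise information and growth exponent $d$, the optimal ratio is $\Theta(n^{-(d-1)/(d+1)})$.

Several questions remain open. We have not determined the exact exponent in terms of the dimension for $2\leq k\leq d$; our tight pairwise bound is in terms of growth. Our hard instances come from finite geometry, so pairwise information may do better than $n^{-1/3}$ on disks. Finally, probabilistic coverage functions, such as the one in the experiments of~\cite{DGS}, generally have unbounded dimension. Theorem~\ref{thm:robust} is useful for them only when their Venn defect is small.

\begin{thebibliography}{99}
\bibitem{NWF} G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, ``An analysis of approximations for maximizing submodular set functions---I,'' \emph{Math. Programming}, vol. 14, 1978.
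\bibitem{DGS} A. Downie, B. Gharesifard, and S. L. Smith, ``Submodular maximization with limited function access,'' arXiv:2201.00724, 2022.
\bibitem{LN} N. Linial and N. Nisan, ``Approximate inclusion-exclusion,'' \emph{Combinatorica}, vol. 10, 1990.
\bibitem{CM} M. Corah and N. Michael, ``Distributed submodular maximization on partition matroids for planning on large sensor networks,'' in \emph{Proc. IEEE CDC}, 2018.
\bibitem{BKL} A. Badanidiyuru, R. Kleinberg, and H. Lee, ``Approximating low-dimensional coverage problems,'' arXiv:1112.0689, 2011.
\bibitem{BCM} S. Bhore, T. M. Chan, and P. Manurangsi, ``Approximation algorithms for geometric maximum coverage,'' arXiv:2607.29160, 2026.
\bibitem{CH} D. Chakrabarty and Z. Huang, ``Testing coverage functions,'' arXiv:1205.1587, 2012.
\bibitem{KLS} J. Kahn, N. Linial, and A. Samorodnitsky, ``Inclusion-exclusion: Exact and approximate,'' \emph{Combinatorica}, vol. 16, 1996.
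\bibitem{Kratky} K. W. Kratky, ``The area of intersection of $n$ equal circular disks,'' \emph{J. Phys. A}, vol. 11, 1978.
\bibitem{NW92} D. Q. Naiman and H. P. Wynn, ``Inclusion-exclusion-Bonferroni identities and inequalities for discrete tube-like problems via Euler characteristics,'' \emph{Ann. Statist.}, vol. 20, 1992.
\bibitem{GMPST} X. Goaoc, J. Matou\v{s}ek, P. Pat\'ak, Z. Safernov\'a, and M. Tancer, ``Simplifying inclusion-exclusion formulas,'' arXiv:1207.2591, 2012.
\bibitem{NW96} D. Q. Naiman and H. P. Wynn, ``Independence number and the complexity of families of sets,'' \emph{Discrete Math.}, vol. 154, 1996.
\bibitem{FP} P. Frankl and J. Pach, ``On the number of sets in a null $t$-design,'' \emph{European J. Combin.}, vol. 4, 1983.
\bibitem{Smolensky} R. Smolensky, ``Well-known bound for the VC-dimension made easy,'' \emph{Comput. Complexity}, vol. 6, 1997.
\bibitem{YHC} L. Yang, S. Hanneke, and J. Carbonell, ``A theory of transfer learning with applications to active learning,'' \emph{Machine Learning}, vol. 90, 2013.
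\bibitem{YHC2} L. Yang, S. Hanneke, and J. Carbonell, ``Bounds on the minimax rate for estimating a prior over a VC class from independent learning tasks,'' in \emph{Proc. ALT}, 2015.
\bibitem{HLW} D. Haussler, N. Littlestone, and M. K. Warmuth, ``Predicting $\{0,1\}$-functions on randomly drawn points,'' \emph{Inform. and Comput.}, vol. 115, 1994.
\bibitem{HPS} H. Harbrecht, M. Peters, and R. Schneider, ``On the low-rank approximation by the pivoted Cholesky decomposition,'' \emph{Appl. Numer. Math.}, vol. 62, 2012.
\bibitem{DPW} R. DeVore, G. Petrova, and P. Wojtaszczyk, ``Greedy algorithms for reduced bases in Banach spaces,'' \emph{Constr. Approx.}, vol. 37, 2013.
\bibitem{Haussler} D. Haussler, ``Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension,'' \emph{J. Combin. Theory Ser. A}, vol. 69, 1995.
\bibitem{Matousek} J. Matou\v{s}ek, \emph{Geometric Discrepancy: An Illustrated Guide}. Springer, 1999.
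\bibitem{GR} J. Goldman and G.-C. Rota, ``On the foundations of combinatorial theory IV: Finite vector spaces and Eulerian generating functions,'' \emph{Stud. Appl. Math.}, vol. 49, 1970.
\end{thebibliography}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
For $A\subseteq K\subseteq Y$, let $g_K(A)=\sum_{T\cap K=A}g(T)$. The support of $g_K$ consists of traces of the support of $g$, so it also has VC dimension at most $d$. We first show that for $m\geq2d$,
\begin{equation}
\|g\|\leq\sum_{|K|=2d}\|g_K\|.\label{eq:marginals}
\end{equation}

Call a pair of sets that differ in exactly one element an \emph{edge}. The one-inclusion bound~\cite{HLW} states that a family $\cH$ of VC dimension at most $d$ contains at most $d|\cH|$ edges. Applying it to $\{T:|g(T)|>t\}$ and integrating over $t>0$ gives
\[
\sum_{\text{edges }\{T,T'\}}\min\{|g(T)|,|g(T')|\}\leq d\,\|g\|.
\]
Deleting an element $y$ merges the two ends of each edge in direction $y$. Since $|a|+|b|-|a+b|\leq2\min\{|a|,|b|\}$, we obtain
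\[
\sum_{y\in Y}\big(\|g\|-\|g_{Y\setminus\{y\}}\|\big)\leq2d\,\|g\|.
\]
Inequality~\eqref{eq:marginals} is trivial for $m=2d$. For $m>2d$, induction gives
\[
(m-2d)\|g\|\leq\sum_{y\in Y}\|g_{Y\setminus\{y\}}\|\leq(m-2d)\sum_{|K|=2d}\|g_K\|,
\]
because each $K$ omits exactly $m-2d$ elements. This proves~\eqref{eq:marginals}.

Now let $\mu=\max_{|B|\leq d}|\hat g(B)|$. For $A\subseteq K$, inclusion--exclusion gives
\begin{equation}
g_K(A)=\sum_{A\subseteq B\subseteq K}(-1)^{|B\setminus A|}\hat g(B).\label{eq:atoms}
\end{equation}
If $d<|K|\leq2d$, then $K$ is not shattered, so $g_K(A)=0$ for some $A\subseteq K$. Then~\eqref{eq:atoms} implies $|\hat g(K)|\leq4^d\max_{B\subsetneq K}|\hat g(B)|$. Using this at most $d$ times shows that $|\hat g(K)|\leq4^{d^2}\mu$ whenever $|K|\leq2d$.

There are $3^{|K|}$ pairs $A\subseteq B\subseteq K$, so~\eqref{eq:atoms} now gives $\|g_K\|\leq9^d4^{d^2}\mu$ whenever $|K|\leq2d$. If $m\leq2d$, take $K=Y$. Otherwise apply~\eqref{eq:marginals}, which has at most $m^{2d}$ terms.
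\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signed}]
We begin with a consequence of Lemma~\ref{lem:stable}. Suppose we know a family $\cH\subseteq2^Z$ of VC dimension at most $r$ that contains $\emptyset$ and the support of $w_Z$. Then $w_Z$ is the only solution $u$, supported in $\cH\setminus\{\emptyset\}$, of
\begin{equation}
\sum_{T\supseteq B}u(T)=I(B),\qquad B\subseteq Z,\ 1\leq|B|\leq r.\label{eq:system}
\end{equation}
To see this, let $g$ be the difference of two solutions, and choose $g(\emptyset)$ so that $\hat g(\emptyset)=0$. The lemma gives $g=0$.

Write $Y=\{y_1,\dots,y_m\}$ and $Y_i=\{y_1,\dots,y_i\}$, and let
\[
\cP_i=\{\emptyset\}\cup\{T\cap Y_i:w_Y(T)\neq0\}.
\]
Each $\cP_i$ consists of traces of $\cV(f)$. So it has VC dimension at most $d$ and at most $(m+1)^d$ members. We compute these families in order, starting from $\cP_0=\{\emptyset\}$.

Suppose $\cP_{i-1}$ is known. Let $K\subseteq Y\setminus Y_i$ with $|K|\leq d$. The support of $w_{Y_i\cup K}$ lies in the known family
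\[
\{A\cup B:A\in\cP_{i-1},\ B\subseteq K\cup\{y_i\}\}.
\]
A set shattered by this family has at most $d$ elements in $Y_{i-1}$ and at most $d+1$ others. We can therefore find $w_{Y_i\cup K}$ by solving~\eqref{eq:system} with $r=2d+1$. We do this for every such $K$, including $K=\emptyset$.

Every member of $\cP_i$ has the form $A'$ or $A'\cup\{y_i\}$ with $A'\in\cP_{i-1}$. For a nonempty candidate $A$ of this form, define $g(U)=w_Y(A\cup U)$ for $U\subseteq Y\setminus Y_i$. Then $A\in\cP_i$ exactly when $g\neq0$. The support of $g$ has VC dimension at most $d$, and
\[
\hat g(K)=w_{Y_i\cup K}(A\cup K).
\]
By Lemma~\ref{lem:stable}, $g\neq0$ exactly when one of these numbers with $|K|\leq d$ is nonzero. All of them have been computed, so we obtain $\cP_i$.

The step with $i=m$ and $K=\emptyset$ produces $w_Y$, whose entries sum to $f(Y)$. In total we solve $(m+1)^{O(d)}$ linear systems, each of size $(m+1)^{O(d)}$. Running the greedy algorithm of~\cite{NWF} with these values gives the ratio $1-1/e$.
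\end{proof}

\end{document}
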